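# Robust Navigation with Finitely Many Modes and Hit Points Among Three-Dimensional Obstacles of Positive Reach: A Genus Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane, a few logic modes and one recorded position, the *hit point*, guide a robot through unknown non-convex obstacles. We determine how far this architecture extends to three dimensions. We consider deterministic sampled controllers with finitely many modes and hit points. They measure position, sense obstacles within a finite range, and must tolerate a small actuation disturbance. The obstacles have reach at least a known constant $\alpha$ exceeding the robot's radius, and a path of clearance $\alpha$ leads to the target. If every boundary surface of the free space has genus at most $g$, then four hit points and a number of modes polynomial in $g$ bring the robot safely to the target, up to the size of the disturbance. The number, size and shape of the obstacles are otherwise unrestricted, and two hit points suffice for genus zero. Without a bound on the genus, no finite number of modes and hit points suffices, even if the feedback is an arbitrary function of the exact stored coordinates.

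## I. Introduction

Steering a robot to a target through unknown obstacles is a basic task of feedback control. Navigation functions [2] achieve almost global convergence, and topology generally prevents continuous time-invariant feedback from doing better. Hybrid feedback removes this obstruction by switching between modes. It has been designed for ellipsoidal obstacles in any dimension [3] and for convex obstacles in three dimensions [4].

In [1], Sawant, Polushin and Tayebi treat planar non-convex obstacles. They first reshape the obstacles into a set of positive reach. Their controller then alternates between a *move-to-target* mode and an *obstacle-avoidance* mode. As in the bug algorithms [5], it records the hit point at which avoidance began and resumes its course at a point closer to the target. No map is built. Three-dimensional non-convex obstacles are left as an open direction.

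In three dimensions, an obstacle boundary must be searched and cannot simply be followed [6]. The planners in [7] and [8] use data structures that grow with the environment. In [9], local routing is extended to surfaces of arbitrary genus, using reference curves on the surface that our robot is not given.

On the negative side, finite automata can be trapped in planar mazes [10]. Automata with pebbles, and teams of automata, can be trapped in spatial mazes or general graphs [11]–[14]. These automata cannot read coordinates. Lower bounds that allow positions or vertex names are known for routing without a rewritable header [15] and for directed graphs [16]. None of these results covers hit points. Counting bits does not settle the matter either: a hit point carries logarithmically many bits in the size of the workspace, and logarithmic read-write memory suffices to explore any undirected graph [17].

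The main contributions are as follows. They concern the sampled, disturbance-tolerant controllers of Section III, under Assumptions 1 and 2.

1. *Bounded genus:* one controller with four hit points and $O((g+1)^7)$ modes handles all environments of genus at most $g$. Two hit points suffice when $g=0$ (Theorem 1).
2. *Unbounded genus:* every deterministic controller with finitely many modes and hit points fails in some smooth environment (Theorem 2). No continuity or computability is assumed of the feedback.

The first result extends to surfaces a face-walking test used for planar spanning trees in [18], and uses the random-word argument of [19]. The second uses nested barriers, as in [12], [14], and groups whose elements have small order, as in [13]. Its new difficulty is that a hit point left far behind can act as advice for crossing a barrier, and the number of possible values grows with the whole maze. We overcome this with random barriers whose crossing probability decays faster than every power of their length.

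Sections II and III give the preliminaries and the problem. Sections IV–VI construct and analyze the controller. Section VII gives the impossibility result, and Section VIII concludes. Proofs are in the Appendix.

## II. Notations and Preliminaries

### A. Notations

The closed ball of radius $R$ about $x$ is $\mathcal B_R(x)$, and $e_1,e_2,e_3$ is the standard basis. The obstacle set $\mathcal O\subset\mathbb R^3$ is closed and nonempty. It includes the exterior of the workspace, if there is one. We write
$$d(x)=\operatorname{dist}(x,\mathcal O),\qquad \mathcal W_y=\{x: d(x)\ge y\}.$$

### B. Sets with positive reach

We have $\operatorname{reach}(\mathcal O)\ge\alpha$ if every $x$ with $d(x)<\alpha$ has a unique nearest point $\Pi(x)\in\mathcal O$. In that case the following facts hold [20, Theorem 4.8].

- On $\{0<d<\alpha\}$, the function $d$ is $C^1$, with gradient $n(x)=(x-\Pi(x))/d(x)$.
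- For such $x$, every point $\Pi(x)+t\,n(x)$ with $0<t<\alpha$ has nearest point $\Pi(x)$.
- For $\beta<\alpha$, the map $\Pi$ is $\alpha/(\alpha-\beta)$-Lipschitz on $\{d\le\beta\}$.

Hence the level sets $\{d=t\}$, $0<t<\alpha$, are surfaces, and sliding along normal segments gives homeomorphisms between them.

### C. Graphs on surfaces

Let a graph $(V,E)$ be drawn on a closed oriented surface. A *dart* $a$ is an edge together with one of its ends, called its tail. The opposite dart is $\bar a$.

For $E'\subset E$ and a dart $a$ of $E'$, let $\varphi_{E'}(a)$ be the first dart of $E'$ after $\bar a$ in counterclockwise order about the tail of $\bar a$. The cycles of the permutation $\varphi_{E'}$ are the *faces* of $E'$. If the vertices are thickened to discs and the edges of $E'$ to bands, there is one boundary circle for each face and one for each isolated vertex. We use the following standard facts [21].

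- **(F1)** Adding an edge either merges two boundary circles into one that carries both new darts, or splits one circle into two that carry one new dart each.
- **(F2)** If $(V,E')$ is connected and has $f\ge1$ faces, then $|V|-|E'|+f\le2$. Any two faces are joined by a sequence of faces in which consecutive ones share an edge.
- **(F3)** If $(V,E)$ cuts a connected surface of genus $g$ into $f$ open discs, then it has $f$ faces and $|V|-|E|+f=2-2g$.

## III. Problem Formulation

The robot is a ball of radius $r>0$, including any safety distance. Its center starts at $x_0$ and must stay in $\mathcal W_r$. The target is the origin. Fix $\alpha>r$ and a finite sensing radius $R\ge\alpha$.

**Assumption 1.** The points $x_0$ and $0$ are joined by a path in $\mathcal W_\alpha$.

**Assumption 2.** The boundary $\partial\mathcal O$ is compact, and $\operatorname{reach}(\mathcal O)\ge\alpha$.

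These correspond to the properties that the reshaping step of [1] is designed to provide. The *genus* of the environment is the largest genus of a component of the closed surface $\{d=r\}$. For $g\le\infty$, let $\mathcal E_g$ be the class of pairs $(\mathcal O,x_0)$ that satisfy both assumptions and have genus at most $g$.

A *$(q,k)$-controller* has a mode $m\in\{1,\dots,q\}$ and hit points $h=(h_1,\dots,h_k)\in(\mathbb R^3)^k$. Initially, $m=1$ and $h_i=x_0$. It drives a sampled single integrator as follows:
$$
\begin{aligned}
(u,m^+,J)&=\Phi\big(x,m,h,\mathcal O\cap\mathcal B_R(x)\big),\\
x^+&=x+u+w,\\
h_i^+&=x\ \text{ for } i\in J,\qquad h_i^+=h_i\ \text{ for } i\notin J.
\end{aligned}\tag{1}
$$
Here $\|u\|\le R$, $J\subset\{1,\dots,k\}$, and $w$ is a disturbance. Between samples, the robot moves along the segment $[x,x^+]$. The map $\Phi$ is arbitrary. The memory of the planar controller in [1] has this form, with $q=3$ and $k=1$.

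The controller *solves* $(\mathcal O,x_0)$ with margin $\nu\in(0,R]$ if, for every disturbance sequence with $\|w\|\le\nu$:

1. the robot stays in $\mathcal W_r$;
2. $\|x\|\le\nu$ at all sufficiently late samples.

A positive margin prevents the low-order digits of $x$ from serving as unlimited memory. We ask for which $g$ a single controller solves all of $\mathcal E_g$ with some positive margin.

## IV. Obstacle Reshaping

We replace the obstacle boundary by a polyhedral surface that the robot can compute locally. Set
$$\sigma=(\alpha-r)/4,\qquad \rho=r+2\sigma .$$
By Section II-B, $n$ has a Lipschitz constant $K=K(r,\alpha)>0$ on the shell $\{r\le d\le\rho+\sigma\}$. Let
$$\eta=\min\{\sigma/10,\ 1/(6K)\}.$$

Triangulate $\mathbb R^3$ by the tetrahedra with vertices
$$p,\quad p+\eta e_i,\quad p+\eta(e_i+e_j),\quad p+\eta(e_1+e_2+e_3),$$
where $p\in\eta\mathbb Z^3$ and $i\ne j$. A lattice point is *free* if $d\ge\rho$ there, and *blocked* otherwise. A simplex is *mixed* if it has vertices of both kinds.

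Let $\hat d$ be the piecewise affine interpolant of $d$. Only finitely many lattice points satisfy $r\le d<\rho$. We can therefore choose $\rho'\in(\rho-\eta,\rho)$ above the value of $d$ at every blocked point. The reshaped boundary is
$$\Sigma=\{\hat d=\rho'\}.$$
The controller will not need to know $\rho'$. The next lemma is of a standard type, see [22].

**Lemma 1.** Under Assumption 2, $\Sigma$ is homeomorphic to $\{d=r\}$.

*Proof.* See Appendix A.

The surface $\Sigma$ carries a graph $\mathcal G$. Its vertices are the mixed lattice edges. Its edges are the mixed triangles, each of which joins its two mixed sides. This graph cuts $\Sigma$ into discs, one for each mixed tetrahedron.

Orient $\Sigma$ towards the free side. The counterclockwise order at a vertex is then the right-handed order of the triangles about that lattice edge, directed from its blocked end to its free end. We order the edges of $\mathcal G$ linearly, by comparing the barycenters of the triangles lexicographically.

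For a lattice point $p\ne0$, let $p^\downarrow$ be obtained by moving its first nonzero coordinate by $\eta$ towards zero.

**Lemma 2.** Suppose that $p$ is joined to $0$ by an edge path of free lattice points, and that $p^\downarrow$ is blocked. Then the component of $\mathcal G$ containing the vertex $pp^\downarrow$ has a vertex whose free end $p'$ satisfies $\|p'\|_1<\|p\|_1$.

*Proof.* See Appendix B.

It therefore suffices for the *obstacle-avoidance* mode to visit every vertex of one component of $\mathcal G$.

## V. Hybrid Control for Obstacle Avoidance

### A. Motion on the reshaped boundary

Take $\nu=\eta/4$. The controller always commands $u=p^+-x$, where $p^+$ is a free lattice point. After each step, rounding $x$ recovers the intended lattice point. The same holds for recorded hit points, so we describe the controller in terms of lattice points.

A dart of $\mathcal G$ is a mixed lattice edge together with a triangle containing it. The robot is *at* the dart when it stands at the free end of that edge and holds the remaining information, which takes boundedly many values, in its mode. Storing a dart thus takes one hit point and multiplies the number of modes by a constant.

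The robot can pass to the next dart about the same tail without moving. It can pass from $a$ to $\bar a$ by sensing the third vertex of the triangle and moving along at most one lattice edge. It can also test whether its dart equals a stored one, and compare their edges in the linear order.

### B. Thinning the surface graph

Fix a component $(V,E)$ of $\mathcal G$, lying on a surface of genus $g'\le g$. Call an edge $e$ *retained* if its two darts lie on the same face of
$$E_{\le e}=\{e'\in E:e'\le e\}.$$
Let $H$ be the set of retained edges.

**Lemma 3.** The graph $(V,H)$ is connected, has $|V|-1+g'$ edges, and has at most $g'+1$ faces.

*Proof.* See Appendix C.

**Retention test.** At a dart $a$ of an edge $e$, store $a$ in $h_2$. Apply $\varphi_{E_{\le e}}$ until $a$ recurs, and note whether $\bar a$ occurred in this cycle.

The test ends where it began. Using it as a subroutine, the robot can apply $\varphi_H$ and so follow a face of $H$. If $H$ has only one face, this visits all of $V$. That is always the case when $g=0$.

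### C. Passing between faces

An edge of $H$ is a *gate* if its darts lie on two different faces of $H$, and it is the smallest edge shared by those two faces. By Lemma 3, at most $N=g(g+1)$ darts belong to gates.

**Gate test.** At a dart $a$ of $H$, store $a$ in $h_3$ and go once around its face. Whenever the current dart $b$ has a smaller edge than $a$, store $b$ in $h_4$, go once around the face of $\bar b$, and return to $b$. The edge of $a$ is a gate exactly when $\bar a$ occurs in none of these faces, including the face of $a$.

The robot can now perform two permutations of the gate darts. The permutation $\mathsf A$ advances along the current face to the next gate dart, making a full turn if there is no other. The permutation $\mathsf F$ flips $a$ to $\bar a$.

**Lemma 4.** For every $N\ge2$, there is a word $\omega$ in the letters $\mathsf A,\mathsf F$, of length $O(N^3\log N)$, with the following property. Let $\mathsf A,\mathsf F$ be any permutations that generate a transitive group on at most $N$ points. Then executing $\omega$ from any starting point applies $\mathsf A$ at every point.

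*Proof.* See Appendix D.

### D. Control design summary

- **Initialization.** Move to a vertex of a tetrahedron containing $x_0$, and enter the *move-to-target* mode.
- ***Move-to-target* mode.** At $p=0$, command $p^+=0$. Otherwise, move to $p^\downarrow$ if it is free. If it is blocked, record $p$ in $h_1$, choose a dart at the vertex $pp^\downarrow$, and enter the *obstacle-avoidance* mode.
- ***Obstacle-avoidance* mode.** Rotate to a dart of $H$ and follow its face until a gate is found. Then execute $\omega$. If $g=0$, omit the gate tests and keep following the face.
- **Exit.** As soon as the current lattice point satisfies $\|p\|_1<\|h_1\|_1$, abandon all tests and return to the *move-to-target* mode.

## VI. Stability Analysis

**Theorem 1.** Let $0<r<\alpha\le R$ and $g<\infty$. The controller of Section V solves every pair in $\mathcal E_g$ with the margin $\nu=\eta/4$, which depends only on $r$ and $\alpha$. Moreover:

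1. it has four hit points and $O((g+1)^7)$ modes, with an absolute implied constant;
2. for $g=0$, it needs only two hit points;
3. it enters the *obstacle-avoidance* mode at most $\|x_0\|_1/\eta+3$ times.

*Proof.* See Appendix E.

**Remark 1.** The controller only needs the visible part of the scan. It only asks whether the open ball of radius $\rho$ about a neighboring lattice point meets $\mathcal O$. This ball contains $x$. If it also contains $o\in\mathcal O$, then it contains the first obstacle point on $[x,o]$, which is visible.

## VII. Obstacles of Unbounded Genus

**Theorem 2.** Let $0<r<\alpha\le R<\infty$. There is a point $x_0$, depending only on $\alpha$ and $R$, with the following property. For all finite $q,k$, every $\nu\in(0,R]$ and every $(q,k)$-controller, there are

- an obstacle set $\mathcal O$ with smooth boundary such that $(\mathcal O,x_0)$ satisfies Assumptions 1 and 2, and
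- a disturbance sequence bounded by $\nu$,

for which the robot either leaves $\mathcal W_r$ or satisfies $\|x\|\ge10R$ at every sample. The genus of this environment is bounded in terms of $q,k,\nu,\alpha$ and $R$.

*Proof.* See Appendix H.

By Theorems 1 and 2, a single controller of the form (1) solves $\mathcal E_g$ with a positive margin if and only if $g<\infty$. The rest of this section states the combinatorial results behind Theorem 2.

### A. Rules and links

A *maze* is a finite subgraph, not necessarily induced, of the grid $\mathbb Z^3$. A *$(q,k)$-rule* moves a walker that has $q$ modes and $k$ registers with values in $\mathbb Z^3$. It reads the mode, the registers, the current vertex $v$, and the set of maze edges at $v$. As an arbitrary function of these, it chooses a new mode, overwrites some registers with $v$, and stays or moves along a maze edge. The class of rules is invariant under lattice isometries.

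For $\ell\ge2$, define the diamond
$$D_\ell=\{0,\ell e_1\}\cup\big\{v\in\mathbb Z^3:\max(|v_2|,|v_3|)<\min(v_1,\ell-v_1)\big\}.$$
A *link* of length $\ell$ is a connected maze in $D_\ell$ that contains the *terminals* $0$ and $\ell e_1$. We also use isometric copies of links, attached to other mazes only at their terminals. Each terminal has exactly one neighbor in its link. Links placed end to end along the axis form a link, possibly after adding a straight path to adjust the length.

A *crossing* is a run that starts at the neighbor of one terminal and reaches the other terminal without visiting the first. Its *initial data* are the mode and register values at its start.

**Lemma 5.** For every $q$, there is $\ell_0(q)$ such that each $(q,0)$-rule has a link of length $\ell_0(q)$ that it cannot cross from left to right, in any initial mode.

*Proof.* See Appendix F.

### B. Random barriers

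**Proposition 1.** For all $q$ and $k$, there are random links $\Gamma_\ell$ of length $\ell$, $\ell\ge2$, and numbers $\delta(\ell)$ such that:

1. for every fixed $(q,k)$-rule, initial data and direction, the probability of crossing $\Gamma_\ell$ is at most $\delta(\ell)$;
2. $\ell^C\delta(\ell)\to0$ as $\ell\to\infty$, for every $C$.

*Proof.* See Appendix G.

The proof is by induction on $k$. A barrier against $k-1$ registers forces a walker with $k$ registers to overwrite all of them. A sequence of shrinking barriers then draws all registers to within a fixed distance of the walker. From there on, the registers amount to finitely many modes, and Lemma 5 applies.

## VIII. Conclusion

For deterministic sampled controllers with a positive disturbance margin, and under Assumptions 1 and 2, the architecture of modes and hit points extends to three dimensions exactly when the genus is bounded. The numbers of modes and hit points need not grow with the number of obstacles, their size or their non-convexity.

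Three questions remain. The genus produced by Theorem 2 is far larger than the genus handled by Theorem 1 with the same memory, so the quantitative trade-off is open. We have not shown that two and four hit points are minimal. Finally, our controller revisits parts of the boundary many times, and we make no claim that its paths are short.

## Appendix

### A. Proof of Lemma 1

The tetrahedra have diameter $\sqrt3\eta$, so $|\hat d-d|\le\sqrt3\eta$. Hence $\Sigma$ lies in the compact shell $S=\{|d-\rho|\le\sigma/2\}$. Every tetrahedron $T$ that meets $S$ lies in $\{r\le d\le\rho+\sigma\}$.

On such a $T$, each partial derivative of $\hat d$ is a difference quotient of $d$ along an axis-parallel edge of $T$. By the mean value theorem,
$$\big\|\nabla\hat d|_T-n(y)\big\|\le3K\eta\le\tfrac12\qquad\text{for all } y\in T.$$

The shell $S$ is a disjoint union of normal segments, one through each point of $\{d=\rho\}$. Along each segment, $n$ is constant, so $\hat d$ increases at rate at least $1/2$. It starts below $\rho'$ and ends above $\rho'$. Each segment therefore meets $\Sigma$ exactly once.

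Projection along these segments is a continuous bijection from the compact set $\Sigma$ to $\{d=\rho\}$, and hence a homeomorphism. The latter surface is homeomorphic to $\{d=r\}$. ∎

### B. Proof of Lemma 2

Let $X$ be the set of lattice edges that are vertices of the given component. Every triangle has zero or two sides in $X$. Since $\mathbb R^3$ is simply connected, every closed edge path uses $X$ an even number of times.

Follow the path $p,p^\downarrow,p^{\downarrow\downarrow},\dots,0$, and return to $p$ through free points. The first edge is in $X$, and no edge of the return path is. Hence a later edge of the outward path is in $X$. Both of its ends have smaller $1$-norm than $p$. ∎

### C. Proof of Lemma 3

Insert the edges of $E$ in increasing order. By (F1), a retained edge lowers the number of boundary circles by one, and any other edge raises it by one. There are $|V|$ circles at the start. By (F3), there are $2-2g'-|V|+|E|$ at the end. Thus
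$$|V|-|H|+(|E|-|H|)=2-2g'-|V|+|E|,$$
which gives $|H|=|V|-1+g'$.

An edge that is not retained has both ends on one boundary circle of the smaller edges. Its ends are therefore joined by smaller edges and, by induction along the order, by retained edges. So $(V,H)$ is connected. By (F2), it has at most $2-|V|+|H|=g'+1$ faces. ∎

### D. Proof of Lemma 4

Fix the two permutations and choose letters independently and uniformly. The resulting Markov chain is irreducible and doubly stochastic, so its mean return times are at most $N$.

If one letter takes $a$ to $b\ne a$, then conditioning on the first step shows that the mean time from $b$ to $a$ is at most $2N$. For any $a$ and $z$, there is a path from $z$ to $a$ with fewer than $N$ steps. Summing backwards along it, the mean time from $a$ to $z$ is at most $2N^2$.

By Markov's inequality, a block of $4N^2+1$ letters applies $\mathsf A$ at $z$ with probability at least $1/4$, wherever it starts. There are at most $N^3(N!)^2$ choices of the number of points, the permutations, the starting point and $z$. A union bound shows that some word with $O(N\log N)$ blocks works for all of them. ∎

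### E. Proof of Theorem 1

*Safety and sensing.* Every tetrahedron meeting $\mathcal W_\alpha$ has only free vertices. By Assumption 1, the first lattice point is therefore joined to $0$ by an edge path of free points. The robot moves only between equal or adjacent free points, so this remains true of its current point.

Every point of the trajectory is within $\sqrt3\eta+\nu<2\eta$ of a free point. Hence $d>\rho-2\eta>r$ along it. Each lattice point tested is within $2\eta$ of $x$. Since $\rho+2\eta<\alpha\le R$, the scan determines whether it is free.

*Coverage.* By Lemma 1, every component of $\Sigma$ has genus at most $g$. Suppose that an avoidance phase is not interrupted by the exit rule. By Lemma 3, every vertex of its component lies on a face of $H$.

If $H$ has one face, there are no gates, and the robot follows that face completely. Otherwise, any two faces that share an edge also share a gate. By (F2), every face then has a gate, and $\mathsf A,\mathsf F$ act transitively on the gate darts. By Lemma 4, the robot applies $\mathsf A$ at every gate dart, so it traverses every face. In both cases, it visits every vertex of the component.

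*Convergence.* By Lemma 2, every avoidance phase therefore ends after finitely many steps, with $\|p\|_1$ reduced by at least $\eta$. Each move towards the target also reduces $\|p\|_1$ by $\eta$. Initially, $\|p\|_1\le\|x_0\|_1+3\eta$. This proves item 3 and shows that $p=0$ is reached. From then on, $x=w$, so $\|x\|\le\nu$.

*Memory.* Only $h_1,\dots,h_4$ are used, and only $h_1,h_2$ when $g=0$. The subroutines nest to a fixed depth. The mode thus takes boundedly many values apart from the position in $\omega$, whose length is $O((g+1)^7)$. ∎

### F. Proof of Lemma 5

Let $Q=6q$, and choose $s\ge3$ with $s!>Q^2(2^s+1)$.

*A crossbar.* For $1\le i,j\le M$, consider the *left junctions* $(3i,0,0)$ and the *right junctions* $(0,3j,1)$. For $c\in\{-1,0,1\}$, the wire $(i,j,c)$ is the axis-parallel path through
$$(3i,0,0),\ (3i+c,0,0),\ (3i+c,3j+c,0),\ (3i+c,3j+c,1),\ (0,3j+c,1),\ (0,3j,1).$$
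Two wires are disjoint except at junctions, provided that they differ both in $(i,c)$ and in $(j,c)$. Translate the crossbar by $(\lfloor\ell_0/2\rfloor,1,0)$, where $\ell_0$ is large enough in terms of $M$ that it lies in $D_{\ell_0}$.

Fix a rule. Color each pair $(i,j)$ by the following information:

- the action of the rule at each of the two junctions, in each mode, when its three wire edges are present;
- for each of the three wires, each end and each entry mode, the end and mode in which the walker next reaches a junction, or the fact that it never does.

The number of colors is bounded in terms of $q$. By the bipartite Ramsey theorem [23], if $M$ is large enough in terms of $q$, there are $s!$ left indices and $s!$ right indices whose pairs all have one color. This fixes $M$ and $\ell_0$ independently of the rule.

*The maze.* Label the chosen junctions on each side by the permutations of $s$ letters. Let $\gamma_0$ be the identity, $\gamma_1=(1\,2)$ and $\gamma_{-1}=(1\,2\cdots s)$. Join the left junction $\pi$ to the right junction $\pi\gamma_c$ by their wire of index $c$. Each junction has one wire of each index. The maze is connected because the $\gamma_c$ generate the symmetric group.

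A *departure* is a step from a junction into a wire. Its *type* consists of the side, the index $c$ and the new mode, so there are $Q$ types. Since all pairs have one color, the type determines whether there is a next departure. If so, it also determines the next type, and whether the junction label is unchanged or multiplied on the right by $\gamma_c^{\pm1}$.

The sequence of types therefore ends within $Q$ departures, or becomes periodic with preperiod and period at most $Q$. One period multiplies the label by a fixed permutation. Its order is at most the product of its cycle lengths, and hence at most $2^s$. A run thus enters at most $Q(2^s+1)$ wires.

Fix a left junction $\pi_0$. The runs that begin with a departure from $\pi_0$ touch at most $Q^2(2^s+1)<s!$ left junctions in total. Some left junction $\pi_1\ne\pi_0$ is touched by none of them.

This analysis does not depend on how labels are assigned to the chosen indices. Assign $\pi_0$ to the smallest left index and $\pi_1$ to the largest. Join them to the left and right terminals, respectively, by one edge to the axis followed by a straight path. This gives a link.

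In a crossing, consider the last departure from $\pi_0$ before the first arrival at $\pi_1$. Between these events, the walker does not see the added edges. It therefore follows one of the runs above, which is a contradiction. ∎

### G. Proof of Proposition 1

Fix $q$. We use induction on $k$. For small $\ell$, take $\Gamma_\ell$ to be a straight path and $\delta(\ell)=1$.

*Base case.* Let $T$ be the number of links of length $\ell_0=\ell_0(q)$. Concatenate $\lfloor\ell/\ell_0\rfloor$ independent uniformly chosen such links, and pad to length $\ell$. A crossing of the whole contains a crossing of every part. By Lemma 5, applied after a lattice isometry, its probability is at most $(1-1/T)^{\lfloor\ell/\ell_0\rfloor}$.

Now let $k\ge1$, and let $\Gamma_\ell$ and $\delta$ be given for $k-1$ registers.

*Step 1: erasing the registers.* Fix a $(q,k)$-rule and a finite set $\Omega\subset\mathbb Z^3$. Call a link *$\Omega$-erasing* if every crossing that starts with all registers in $\Omega$ overwrites every register. This is required in both directions and for all initial modes. At the end of such a crossing, all registers hold vertices of the link.

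A crossing that never overwrites register $i$ is a crossing by a $(q,k-1)$-rule, obtained by building the value of that register into the rule. A union bound over the direction, the initial data and $i$ gives
$$\Pr[\Gamma_\ell\text{ is not }\Omega\text{-erasing}]\le2qk\,|\Omega|^k\delta(\ell).\tag{2}$$

Call a link of length $\ell$ *good* if it is erasing for the set of lattice points within maximum-norm distance $2\ell$ of one of its terminals. This set has at most $2(4\ell+1)^3$ points. By (2), there is an integer $t\ge8$ such that
$$\Pr[\Gamma_\ell\text{ is not good}]\le1/\ell\qquad\text{for all }\ell\ge t.\tag{3}$$
The number $t$ is independent of the rule and of the placement of the link.

*Step 2: the construction.* Put
$$q'=q(2t+1)^{3k},\qquad \ell_1=\ell_0(q').$$
Let $T$ now be the number of links of length $\ell_1$, and let $B$ be the number of grid edges with both ends in $D_{\ell_1}$.

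Scale $D_{\ell_1}$ by $t$, and place an independent copy of $\Gamma_t$ along each of its $B$ edges. Independently choose a uniform link $\Xi$ of length $\ell_1$. Keep only the copies on the edges of $\Xi$. Their union is the *core*.

The copies meet only at terminals. Indeed, at any other point of a copy, the axial coordinate is strictly farther from $t\mathbb Z$ than the other two coordinates, so the point determines its edge.

The core also lies in $D_{t\ell_1}$. To see this, note that
$$\min(v_1,t\ell_1-v_1)-\max(|v_2|,|v_3|)$$
is at least $t$ at every scaled nonterminal vertex. It changes by less than $t$ between a point of a copy and the nearer terminal of that copy. The two copies at the ends of the core lie along the axis, and so lie in $D_{t\ell_1}$ as well. Thus the core is a link of length $t\ell_1$.

For large $\ell$, choose $I$ with $2^It\le\sqrt\ell<2^{I+1}t$. A *block* is a concatenation of independent links
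$$\Gamma_{2^It},\ \Gamma_{2^{I-1}t},\ \dots,\ \Gamma_{2t},\ \text{core},\ \Gamma_{2t},\ \dots,\ \Gamma_{2^It}.$$
Its length is at most $4\sqrt\ell+t\ell_1\le5\sqrt\ell$. Let $\Gamma'_\ell$ consist of $\lfloor\sqrt\ell/5\rfloor$ independent blocks, padded to length $\ell$. Its distribution does not depend on any rule.

The copies of the old random links in a block, including those in the core, are its *pieces*. Their terminals are its *junctions*. Pieces sharing a junction have lengths within a factor of two.

*Step 3: the induced rule.* Fix a $(q,k)$-rule, initial data and a direction. The two directions are treated in the same way, so we take left to right. Let $\Omega$ consist of $D_\ell$ and the initial register values. Throughout a crossing of $\Gamma'_\ell$, all registers lie in $\Omega$.

The $B$ copies placed for a core induce a $(q',0)$-rule on $D_{\ell_1}$. Its mode consists of the original mode and the offsets of the registers from the current junction, each in $[-t,t]^3$. Given a set of edges at that junction, run the original rule in the corresponding copies until it reaches another junction. The induced rule takes that edge and adopts the resulting mode and offsets. It stays put if no other junction is reached or an offset is out of range. It also stays put on all inputs not covered by this description.

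The induced rule does not depend on $\Xi$.

*Step 4: closed blocks.* Call a block *closed* if:

- (a) its first piece is $\Omega$-erasing;
- (b) the other pieces to the left of the core are good;
- (c) all $B$ copies placed for the core are good;
- (d) the induced rule cannot cross $\Xi$ from left to right in any mode.

We have $|\Omega|=O(\ell^3)$ and $2^It>\sqrt\ell/2$. By (2), condition (a) fails with probability at most $1/4$ for large $\ell$. By (3), condition (b) fails with probability at most $1/8$, and (c) holds with probability at least $2^{-B}$. Given all the copies, (d) has probability at least $1/T$ by Lemma 5. A block is therefore closed with probability at least
$$\theta=2^{-B-1}/T>0.$$
This number is independent of $\ell$, the rule and the initial data. Different blocks are closed independently.

*Step 5: a closed block is not crossed.* Suppose that it is, and follow the crossing until it first reaches the right end of the core. We claim that whenever the walker reaches a junction different from the last one visited, all registers lie in the piece just crossed.

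For the first piece, this is (a). That piece is never crossed backwards, since the run does not return to the left terminal of the block.

Suppose that the claim holds on arrival at a junction $v$. Until another junction is reached, the walker and its registers stay in the pieces at $v$. Let $P$ be the next piece crossed, and let $\lambda$ be its length. All pieces at $v$ lie within maximum-norm distance $2\lambda$ of $v$. Since $P$ is good, its crossing overwrites every register. This proves the claim.

At each such arrival at an interior junction of the core, all offsets therefore lie in $[-t,t]^3$. After the last visit to the left end of the core, the sequence of junctions is a crossing of $\Xi$ by the induced rule. This contradicts (d).

Hence $\Gamma'_\ell$ is crossed with probability at most $(1-\theta)^{\lfloor\sqrt\ell/5\rfloor}$ for large $\ell$. This decays faster than every power of $\ell$, and completes the induction. ∎

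### H. Proof of Theorem 2

*Tunnels.* For each nonempty set of the six coordinate half-axes, fix a smoothly bounded, relatively open region in $[-\frac12,\frac12]^3$ with two properties. It contains the center and the parts of the selected half-axes in the cube. Outside $[-\frac14,\frac14]^3$, it consists exactly of the tubes of radius $1/10$ about those half-axes.

For a connected maze $G$ with at least one edge, place the appropriate region in the unit cell about each vertex. Declare everything else to be obstacle. The obstacle boundary is compact and smooth.

Only finitely many local configurations occur. Hence the reach of the obstacle, and its distance from $G$, are at least some $c>0$ independent of $G$. Scale by
$$\Lambda=\max\{\alpha/c,\ 20R\},$$
and call the resulting obstacle set $\mathcal O_G$. It satisfies Assumption 2, and $\Lambda G\subset\mathcal W_\alpha$. We take the cells to be half-open, and set $x_0=\Lambda e_1$.

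Within distance $\Lambda/10$ of the cell of a vertex $v$, the only non-obstacle points outside that cell lie in the tubes of the edges at $v$. Consequently:

- a scan taken in the cell is determined by $x$ and the set of maze edges at $v$;
- a safe step, whose length is at most $R+\nu\le\Lambda/10$, ends in the same cell or in a cell joined to it by a maze edge.

*Reduction to a rule.* Choose an integer $L$ such that every point is within $\nu$ of $(\Lambda/L)\mathbb Z^3$. Let the disturbance move $x+u$ to a nearest point of this lattice, with a fixed way of breaking ties. Then $x$ and all hit points stay on this lattice.

Each of these $k+1$ points is described by its cell and one of $L^3$ offsets. Absorb the offsets into the mode. As long as the motion is safe, the cells then evolve by a $(\tilde q,k)$-rule that does not depend on $G$, where
$$\tilde q=qL^{3(k+1)}.$$
On inputs that yield no legal maze move, let this rule stay put.

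*The trap.* Apply Proposition 1 to $\tilde q$ and $k$, and choose $\ell$ such that
$$\tilde q\,|D_\ell|^k\,\delta(\ell)<1.$$
Place $\Gamma_\ell$ with terminals $e_1$ and $(\ell+1)e_1$. By a union bound, some realization cannot be crossed from left to right from any initial data whose registers lie in its diamond. Add the axis-parallel path through
$$(\ell+1,0,0),\quad(\ell+1,\ell,0),\quad(0,\ell,0),\quad(0,0,0),$$
which meets the diamond only at the right terminal. Call the resulting connected maze $G$. The pair $(\mathcal O_G,x_0)$ satisfies both assumptions.

The walker starts at the left terminal, with all its registers there. To reach the origin it must cross the link, and until it has done so, its registers remain in the diamond. No such crossing exists. So, unless it leaves $\mathcal W_r$, the robot is outside the cell of the origin at every sample, and $\|x\|\ge\Lambda/2\ge10R$.

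Finally, $\ell$ depends only on $\tilde q$ and $k$. The environment thus belongs to a finite list determined by $q,k,\nu,\alpha$ and $R$, which bounds its genus. ∎
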